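# N-D-RSM: Nested Distributed Regularized Splitting and the Round Complexity of Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds operator splitting needs when only $b$ of $m$ nodes can work in each round. Each node holds an arbitrary maximally monotone operator, accessed through its resolvent, and a smooth convex function, accessed through its gradient. Up to a factor $m^{o(1)}$, the nonsmooth part requires
$$
\frac1\epsilon+\frac{m+\sqrt m/\epsilon}{b}
\qquad\text{or}\qquad
\frac1\epsilon+\frac{m\,\epsilon^{-2/3}+\sqrt m/\epsilon}{b}
$$
rounds, according to whether consensus is measured in mean square or at the worst node. We also determine the dependence on the smooth part. Thus, at high accuracy, about $\sqrt m$ nodes per round reach mean-square consensus as fast as all $m$. The upper bounds are attained by a new method, the nested distributed regularized splitting method (N-D-RSM), which recursively alternates node sampling with primal–dual regularization. The lower bounds hold for all randomized methods, already on convex problems. For worst-node consensus, we further prove that every participation schedule drawn in advance needs $\Omega(m/(b\epsilon))$ rounds.

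## 1 Introduction

We consider the distributed inclusion
$$
\text{find }x\in\mathbb R^n\text{ such that}\quad 0\in\sum_{i=1}^m\big(A_i+\nabla g_i\big)(x),\tag{1}
$$
where $m\ge2$, each $A_i$ is maximally monotone, and each $g_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$. Put $g=\sum_i g_i$ and $L=\sum_iL_i$. When $A_i=\partial f_i$, this is the optimality condition for minimizing $\Phi=\sum_i(f_i+g_i)$. The $f_i$ may be indicator functions. General $A_i$ also cover saddle-point problems and monotone games.

Wang, Cai and Chen (2025) proposed S-D-RSM for minimizing $\Phi$. Their method evaluates proximal mappings and gradients on a random subset of the nodes, and reaches accuracy $\epsilon$ in the objective and in every pairwise consensus error after $O(1/\epsilon)$ iterations. The constants in their proof, however, contain the inverse participation probabilities. Making an iteration $m/b$ times cheaper therefore makes the bound $m/b$ times larger. We ask how much partial participation can actually save, and how few nodes suffice to match the speed of full participation.

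### 1.1 Related Works

**Stochastic Operator Splitting Methods.** Combettes and Pesquet (2015) developed a general convergence theory for random activation. Point-SAGA (Defazio 2016) and its minibatch extensions (Condat, Gasanov and Richtárik 2025) use $\tilde O(m/b+\sqrt{m\kappa/b})$ rounds on smooth problems with condition number $\kappa$. Their accelerated term improves only by $\sqrt b$, and reaches its full-participation value only when $b$ is of order $m$.

**Gradient-Based Methods for Finite Sums.** For Lipschitz convex components, Woodworth and Srebro (2016) established the sequential complexity $\tilde\Theta(m+\sqrt m/\epsilon)$ at high accuracy. Applying minibatch Katyusha (Allen-Zhu 2018) to Moreau envelopes parallelizes this bound, so our mean-square formula is known in substance for such functions. That argument uses Nesterov acceleration and requires the operators to be subdifferentials. Variance-reduced methods for monotone problems, such as those of Alacaoglu and Malitsky (2022), require the sampled operators to be Lipschitz.

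**Methods for the Maximal Loss.** Carmon et al. (2021) proved the sequential complexity $\tilde\Theta(m\epsilon^{-2/3}+\sqrt m/\epsilon)$ for minimizing the maximum of $m$ Lipschitz, $O(1/\epsilon)$-smooth convex functions. This is the closest predecessor of our worst-node result. Applied to smoothed distance functions, their algorithm covers convex feasibility with $b=1$. It also relies on acceleration for convex minimization, and does not treat (1).

| Source | Nonsmooth components | Criterion | Rounds |
|---|---|---|---|
| S-D-RSM | closed convex | objective and pairwise consensus, in expectation | $O(1/\epsilon)$, with a factor $m/b$ |
| Smoothing and Katyusha | Lipschitz convex | objective | $1/\epsilon+(m+\sqrt m/\epsilon)/b$ |
| Carmon et al. | convex sets | largest distance | $m\epsilon^{-2/3}+\sqrt m/\epsilon$ for $b=1$ |
| **This paper** | maximally monotone | gap and mean-square consensus | $1/\epsilon+(m+\sqrt m/\epsilon)/b$ |
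| **This paper** | maximally monotone | gap and worst-node consensus | $1/\epsilon+(m\epsilon^{-2/3}+\sqrt m/\epsilon)/b$ |

*Table 1: Normalized bounds, without logarithmic and $m^{o(1)}$ factors.*

**Contributions.**

- We prove matching upper and lower bounds for (1), for every $b$ and both consensus criteria (Theorems 2 and 3). Their ratio is $m^{o(1)}$ and does not depend on the accuracy.
- We obtain linear parallel speedup for sums of arbitrary monotone operators, until the full-participation round complexity is reached. The main tool is a recursion over nested samples of nodes (Theorem 1).
- We show that adaptive node selection is necessary for worst-node consensus. Schedules drawn in advance, including i.i.d. sampling in S-D-RSM, save at most a factor $m^{o(1)}$ in worst-case work on the nonsmooth problem.

## 2 Notations

The resolvent of $A$ is $J_{\gamma A}=(I+\gamma A)^{-1}$. For a nonempty closed convex set $C$, we write $N_C$ for its normal cone and $P_C$ for the projection onto it. For a random vector $v$, let $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. For $e=(e_1,\dots,e_m)$, define
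$$
|e|_2=\Big(\frac1m\sum_i\|e_i\|^2\Big)^{1/2},\qquad |e|_\infty=\max_i\|e_i\|.
$$

An **activation** of node $i$ returns $J_{\gamma A_i}(u)$ and $\nabla g_i(u')$ for chosen $\gamma,u,u'$. A **sweep** is a list of activations chosen before any of their answers is seen. A **round** is a sweep with at most $b$ activations, where $1\le b\le m$. The *depth* of a computation is its number of sweeps, and its *work* is its number of activations. Splitting sweeps into rounds gives
$$
\text{rounds}\le\text{depth}+\text{work}/b.\tag{2}
$$

We write $\chi(s)$ for a factor bounded by $\exp\big(O(\sqrt{\ln(16s)}\,\ln\ln(16s))\big)=s^{o(1)}$. All implied constants are absolute.

## 3 Problem Reformulations and the Proposed Algorithm

The first reformulation defines approximate solutions. The second describes a class of subproblems that is closed under sampling and regularization.

### 3.1 Problem Reformulation I

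Fix $q\in\{2,\infty\}$.

**Assumption 1.** There are $x^\star$ and $y_i^\star\in A_ix^\star$ with $\|x^\star\|\le R$ and $\sum_i y_i^\star+\nabla g(x^\star)=0$. Moreover,
$$
\Big(m\sum_i\|y_i^\star\|^2\Big)^{1/2}\le G\quad(q=2),\qquad\qquad \sum_i\|y_i^\star\|\le G\quad(q=\infty).
$$
The tolerances satisfy $0<\epsilon\le R$, $\delta>0$ and $G\epsilon\le\delta$.

The last condition can always be met by decreasing $\epsilon$. In both cases, $|\sum_i\langle y_i^\star,e_i\rangle|\le G|e|_q$.

**Definition 1.** An *$(\epsilon,\delta)$-solution* consists of a point $w$, finitely many weights $p_k\ge0$ summing to one, and pairs $y_i^k\in A_ix_i^k$, such that the points $x_i=\sum_kp_kx_i^k$ satisfy
$$
|(w-x_i)_i|_q\le\epsilon,\qquad
\sup_{\|v\|\le R}\Big\{\sum_kp_k\sum_i\langle y_i^k,x_i^k-v\rangle+g(w)-g(v)\Big\}\le\delta.
$$

The second condition is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010). By monotonicity, it gives $\sum_i\langle a_i,x_i-v\rangle+g(w)-g(v)\le\delta$ whenever $\|v\|\le R$ and $a_i\in A_iv$.

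For $A_i=\partial f_i$, the subgradient inequality and Jensen's inequality give
$$
-\delta\le\sum_i\langle y_i^\star,x_i-w\rangle\le\sum_if_i(x_i)+g(w)-\Phi(x^\star)\le\delta.
$$
In particular, if $q=\infty$ and $g=0$, an $(\epsilon/2,\epsilon)$-solution is $\epsilon$-optimal in the sense of Wang, Cai and Chen. Their definition asks for these bounds only after taking expectations.

### 3.2 Problem Reformulation II

A *block* with *weight* $\ell$ is a map $B=\nabla\psi\circ Z$ of one of the following two types. The scalar parameters are positive, $a\in\mathbb R^n$, and $\lambda\in(0,1)$ is fixed.

| | Resolvent block | Gradient block |
|---|---|---|
| $B(u)$ | $\ell(I-J_{\gamma A_i})(u+a)$ | $s\nabla g_i(a+s'u)$, with $\ell=ss'L_i$ |
| $\psi(z)$ | $\frac\ell2\lVert z\rVert^2$ | $\frac{s}{s'}g_i(a+s'z)$ |
| $Z(u)$ | $(I-J_{\gamma A_i})(u+a)$ | $u$ |
| $Z^z(u)$ | $\lambda(I-J_{(\gamma/\lambda)A_i})\big(u+a+\frac{1-\lambda}{\lambda}z\big)$ | $(1-\lambda)z+\lambda u$ |

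The *damped block* with center $z$ is $B^z=\lambda\nabla\psi\circ Z^z$. By inspection, it is a block of the same type with weight $\lambda^2\ell$. A positive multiple of a block is also a block, with $\psi$ and $\ell$ rescaled. One activation evaluates a block.

**Definition 2.** A *core problem* $P=(c,C,(B_j)_{j=1}^M)$ is the inclusion
$$
0\in u-c+\sum_{j=1}^MB_j(u)+N_C(u).\tag{3}
$$
Its weight is $\kappa=\sum_j\ell_j$.

The operator in (3) is maximally monotone and $1$-strongly monotone, so it has a unique zero $u^\star$.

### 3.3 The Proposed Algorithm

For a weight bound $\kappa_0\ge16$, set
$$
r=\lceil\sqrt{\ln\kappa_0}\rceil,\quad K=\lceil\kappa_0^{1/(2r)}\rceil,\quad \lambda=\frac1K,\quad \beta=1+\kappa_0,\quad \eta=\frac{\lambda}{8\beta},\quad Q=\Big\lceil\log_2\frac\beta\eta\Big\rceil.
$$

**Algorithm 1: $\mathrm{Nest}(P,u,k)$**, for a core problem of weight $\kappa\le\min\{\kappa_0,K^{2k}\}$.

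1. If $k=0$, repeat $u\leftarrow P_C\big(\tfrac12(u+c-\sum_jB_j(u))\big)$ a total of $Q$ times and return $u$. Otherwise, repeat steps 2–3 a total of $Q$ times and return $u$.
2. *Sample.* Evaluate all blocks at $u$. Draw $M'=16K^{2k}$ independent indices $j_1,\dots,j_{M'}$, with probabilities $\ell_j/\kappa$. Set
$$
\tilde B_l=\frac{\kappa}{M'\ell_{j_l}}B_{j_l},\qquad
\tilde c=c-\sum_jB_j(u)+\sum_l\tilde B_l(u),\qquad z_l=\tilde Z_l(u).
$$
3. *Damp.* Perform the following two updates, in order, $4KQ$ times:
$$
u\leftarrow\mathrm{Nest}\Big(\big((1-\lambda)u+\lambda\tilde c,\ C,\ (\tilde B_l^{z_l})_l\big),\ u,\ k-1\Big),\qquad z_l\leftarrow\tilde Z_l^{z_l}(u)\ \ \text{for all }l.
$$

To state the main method, replace $A_i$ by $(R/\delta)A_i(R\,\cdot)$, $g_i$ by $g_i(R\,\cdot)/\delta$, and $\epsilon$ by $\epsilon/R$. Then $R=\delta=1$, $\epsilon\le1$ and $G\le1/\epsilon$. We use the following parameters, with $\bar D=(\rho^{-2}+L)^{1/2}$.

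| | $q=2$ | $q=\infty$ |
|---|---|---|
| $\rho$ | $\epsilon/2$ | $\epsilon/\ln(6m)$ |
| $\varphi(e)$ | $\lVert e\rVert^2/(2m\rho^2)$ | $(\cosh(\lVert e\rVert/\rho)-1)/m$ |
| $\bar\tau$ | $\min\{1,\sqrt m/\bar D\}$ | $\min\{\rho^{2/3},\sqrt m/\bar D\}$ |

Put $\omega(e)=\exp(\|e\|/\rho)/m$ and $\kappa_0=160\bar\tau^2\bar D^2$. Note that $\bar\tau\le1$ and $1\le\bar\tau\bar D\le\sqrt m$.

**Algorithm 2: N-D-RSM.** Start with $x=w=e_1=\dots=e_m=0$ and $S=0$. While $S<1$, do the following.

1. Set $\tau=\bar\tau\max\{\sqrt S,\bar\tau\}$. For a penalty $\pi_i>0$, put $\gamma_i=\rho^2/(\tau\pi_i)$ and define
$$
X_i(u)=J_{\gamma_iA_i}\big(u+\gamma_i\nabla\varphi(e_i)\big),\qquad d_i(u)=u-X_i(u),
$$
$$
Y_i(u)=\nabla\varphi(e_i)+d_i(u)/\gamma_i\in A_iX_i(u).
$$
2. If $q=2$, take $\pi_i=1/m$ and $\theta=\infty$. If $q=\infty$, take $\theta=\rho/(2\tau)$. For each node, find by bisection the least $j\in\{4,\dots,4m\}$ such that $\pi_i=2^j\omega(e_i)$ satisfies
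$$
\omega(e_i)\exp\big(\tau\|d_i(x)\|/\rho+\tfrac12\big)\le\pi_i.\tag{4}
$$
3. Set $\Pi=\sum_i\pi_i$, $\sigma=\tau\min\{1,160/\Pi\}$, $C=\{u:\|u-x\|\le\theta\}$ and
$$
F(u)=\sum_iY_i(u)+\nabla g\Big(\frac{Sw+\tau u}{S+\tau}\Big).
$$
Let $P$ be the core problem $0\in u-x+\sigma F(u)+N_C(u)$, which has $2m$ blocks.
4. Compute $u=\mathrm{Nest}(P,x,r)$ and
$$
t=\min\{\sigma,\theta/\|F(u)\|\},\qquad x^+=x-tF(u),
$$
with $\theta/0=\infty$. Repeat this step with fresh randomness until $\|x^+-u\|\le\frac12\|x-u\|$.
5. Record the pairs $(X_i(u),Y_i(u))$ with weight $t$, and update
$$
x\leftarrow x^+,\qquad e_i\leftarrow e_i+t\,d_i(u),\qquad w\leftarrow\frac{Sw+tu}{S+t},\qquad S\leftarrow S+t.
$$

**Output:** $w$ and the recorded pairs, with their weights divided by $S$.

**Remark 1.**

- Damping replaces one problem by about $K$ problems whose weights are $K^2$ times smaller. Sampling then makes the number of blocks proportional to the weight. Consequently, most sweeps involve few nodes.
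- The vector $e_i$ is the accumulated disagreement of node $i$ with the server. For $q=\infty$, a large disagreement raises both the node's penalty and its sampling probability.
- The ingredients of Algorithm 1 come from earlier work: control variates (Johnson and Zhang 2013; Khaled and Jin 2023), replace-one stability (Bousquet and Elisseeff 2002), and primal–dual proximal steps (Rockafellar 1976; Lan and Zhou 2018). The recursion resembles recursive preconditioning (Spielman and Teng 2014).
- Algorithm 2 uses ideas from exponential multiplier methods (Tseng and Bertsekas 1993), the relative-error test of Solodov and Svaiter (1999), and the momentum damping of Carmon et al. (2022). Counting short proximal steps by their movement also appears in Karmarkar, O'Carroll and Sidford (2025).

## 4 Main Theory Results

The first two lemmas concern a core problem of weight $\kappa\le\kappa_0$. Define
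$$
\varrho(u)^2=\|u-u^\star\|^2+\sum_j\|B_j(u)-B_j(u^\star)\|^2/\ell_j.
$$

**Lemma 1 (Sampling).** Form $(\tilde c,C,(\tilde B_l)_l)$ at a point $u$ as in step 2 of Algorithm 1, with $M'\ge16\kappa$. Its solution $\tilde u$ satisfies $\|\varrho(\tilde u)\|_{L^2}\le\frac25\varrho(u)$.

Next, put $z_j^\star=Z_j(u^\star)$ and
$$
\Psi_j(z)=\psi_j(z)-\psi_j(z_j^\star)-\langle\nabla\psi_j(z_j^\star),z-z_j^\star\rangle,\qquad
V(u,z)^2=\|u-u^\star\|^2+2\sum_j\Psi_j(z_j).
$$

**Lemma 2 (Damping).** Let $\hat u$ solve $\big((1-\lambda)u+\lambda c,C,(B_j^{z_j})_j\big)$. For every $u'$,
$$
V\big(u',(Z_j^{z_j}(u'))_j\big)\le\sqrt{1-\lambda}\,V(u,z)+\beta\|u'-\hat u\|.
$$
Moreover, $\|u-\hat u\|\le2V(u,z)$ and $V\big(u,(Z_j(u))_j\big)\le\beta\|u-u^\star\|$.

Together, these lemmas give square-root depth with almost linear work.

**Theorem 1 (Core solver).** For a core problem with $M$ blocks and weight at most $\kappa_0$,
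$$
\|\mathrm{Nest}(P,u,r)-u^\star\|_{L^2}\le\eta\|u-u^\star\|.
$$
The output lies in $C$. The depth is at most $\chi(\kappa_0)\sqrt{\kappa_0}$, and the work is at most $\chi(\kappa_0)(M+\kappa_0)$.

For Algorithm 2, let $k$ range over the completed iterations and define
$$
\mathcal G(v)=\sum_kt_k\sum_i\langle Y_i^k,X_i^k-v\rangle+S\big(g(w)-g(v)\big).
$$
To each iteration associate
$$
\Delta=\frac38\|u-x\|^2+\frac{t\tau}{2\rho^2}\sum_i\pi_i\|d_i(u)\|^2,
$$
where $x$ is the iterate before the update.

**Lemma 3 (Decreasing properties).** Algorithm 2 is well defined, and each attempt at step 4 succeeds with conditional probability at least $15/16$. After any number of iterations, $\mathcal G(v)\le\frac12\|v\|^2$ for all $v$, and
$$
|e|_q\le\epsilon,\qquad \sum_i\varphi(e_i)+\frac12\|x-x^\star\|^2+\sum_k\Delta_k\le\frac32.\tag{5}
$$

We now return to the original units. Put
$$
D=\frac R\epsilon+R\sqrt{\frac L\delta},\qquad
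\mathcal N_2(b)=D+\frac{m+\sqrt m\,D}{b},\qquad
\mathcal N_\infty(b)=\mathcal N_2(b)+\frac mb\Big(\frac R\epsilon\Big)^{2/3}.
$$

**Theorem 2 (Rate).** Under Assumption 1, N-D-RSM terminates almost surely and returns an $(\epsilon,\delta)$-solution. For every $b$, its expected number of rounds is at most $\chi(m)\,\mathcal N_q(b)$.

The iterates do not depend on $b$. The same run therefore has expected work at most $\chi(m)\mathcal N_q(1)$.

Call a method *oblivious* if the nodes it activates in each round depend only on its random seed and the known parameters. Its query points and stopping time may be adaptive.

**Theorem 3 (Lower bounds).** Fix $m,b,q,R,G,L,\epsilon,\delta$. Suppose that, in every dimension and on every instance satisfying Assumption 1, a randomized method uses at most $N$ rounds in expectation and returns an $(\epsilon,\delta)$-solution with probability at least $1/2$. Then:

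- $N=\Omega(\mathcal N_q(b))$.
- If $q=\infty$ and the method is oblivious, then $N=\Omega\big(mR/(b\epsilon)\big)$.

The hard instances are convex minimization problems with zero multipliers. For $q=\infty$, the terms not involving $L$ also hold for $\epsilon$-optimality in expectation, as defined by Wang, Cai and Chen.

Suppose that $R/\epsilon$ dominates $D$. Up to $m^{o(1)}$, Theorems 2 and 3 show that the number of nodes per round necessary and sufficient to match full participation is
$$
\sqrt m+m\,\frac{\epsilon}{R}\quad(q=2),\qquad\qquad \sqrt m+m\Big(\frac\epsilon R\Big)^{1/3}\quad(q=\infty).
$$

## 5 Conclusions

We have determined the dimension-free round complexity of (1) at every participation level, up to $m^{o(1)}$. To this precision, arbitrary monotone operators cost no more than subdifferentials. Worst-node consensus adds the term $(m/b)(R/\epsilon)^{2/3}$ and requires adaptive node selection.

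These are oracle-complexity results for a server that can choose which nodes to call. The constants are large, and we report no experiments. Whether the factor $m^{o(1)}$ can be removed remains open.

## Appendices

**Preliminary Results.** We use the following standard facts (Bauschke and Combettes 2017).

- For maximally monotone $A$, both $J_{\gamma A}$ and $I-J_{\gamma A}$ are firmly nonexpansive.
- The quantity $\|x-J_{\gamma A}x\|$ is nondecreasing in $\gamma$, and $\|x-J_{\gamma A}x\|/\gamma$ is nonincreasing.
- An $\ell$-Lipschitz gradient of a convex function is $1/\ell$-cocoercive.

Hence every block satisfies
$$
\langle B(u)-B(u'),u-u'\rangle\ge\|B(u)-B(u')\|^2/\ell.\tag{6}
$$
Also, $\nabla\psi$ is $\ell$-Lipschitz, $Z$ is nonexpansive, and $Z^z$ is $\lambda$-Lipschitz.

### A. Convergence Analysis of the Nested Solver

**The proof of Lemma 1 (Sampling).** Put $b_j(\cdot)=(B_j(\cdot)-B_j(u^\star))/\ell_j$. By (6), this map is firmly nonexpansive, and it vanishes at $u^\star$. Let $j_0$ be one more independent index with the sampling distribution. Set
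$$
a_0=\|b_{j_0}(u)\|_{L^2},\qquad a_1=\|b_{j_1}(\tilde u)\|_{L^2},\qquad a_2=\|b_{j_0}(\tilde u)\|_{L^2}.
$$
Then $\kappa a_0^2\le\varrho(u)^2$ and $\mathbb E\varrho(\tilde u)^2=\mathbb E\|\tilde u-u^\star\|^2+\kappa a_2^2$. The vector
$$
\zeta=\frac\kappa{M'}\sum_lb_{j_l}(u)-\sum_j\ell_jb_j(u)
$$
has mean zero, and $\mathbb E\|\zeta\|^2\le\kappa^2a_0^2/M'\le\kappa a_0^2/16$.

Subtracting the inclusions for $\tilde u$ and $u^\star$ gives
$$
\zeta\in\tilde u-u^\star+\frac\kappa{M'}\sum_lb_{j_l}(\tilde u)+N_C(\tilde u)-N_C(u^\star).
$$
Take the inner product with $\tilde u-u^\star$ to obtain
$$
\|\tilde u-u^\star\|^2+\frac\kappa{M'}\sum_l\|b_{j_l}(\tilde u)\|^2\le\|\zeta\|\,\|\tilde u-u^\star\|.
$$
Thus $\|\tilde u-u^\star\|\le\|\zeta\|$, and the second term on the left is at most $\|\zeta\|^2/4$. The indices are exchangeable, so taking expectations gives $a_1\le a_0/8$.

Let $\tilde u'$ solve the sampled problem with $j_1$ replaced by $j_0$. Both sampled operators are $1$-strongly monotone. Evaluating their difference at $\tilde u$ yields
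$$
\|\tilde u-\tilde u'\|\le\frac\kappa{M'}\big\|b_{j_1}(\tilde u)-b_{j_1}(u)-b_{j_0}(\tilde u)+b_{j_0}(u)\big\|.
$$
The vectors $b_{j_0}(\tilde u')$ and $b_{j_1}(\tilde u)$ have the same law, so
$$
a_2\le a_1+\|\tilde u-\tilde u'\|_{L^2}\le a_1+\tfrac1{16}(a_1+a_2+2a_0).
$$
Therefore $a_2\le\frac{11}{40}a_0$, and
$$
\mathbb E\varrho(\tilde u)^2\le\Big(\frac1{16}+\frac{121}{1600}\Big)\kappa a_0^2\le\frac4{25}\varrho(u)^2.\qquad\blacksquare
$$

**The proof of Lemma 2 (Damping).** Put $\hat z_j=Z_j^{z_j}(\hat u)$ and $\xi_j=\nabla\Psi_j(\hat z_j)$. Define $o_j$ by
$$
\hat z_j=(1-\lambda)z_j+\lambda z_j^\star+\lambda(\hat u-u^\star-o_j).
$$
We claim that $\langle\xi_j,o_j\rangle\ge0$. For a gradient block, $o_j=0$. For a resolvent block, let $\hat X$ and $X^\star$ be the resolvent values in the definitions of $\hat z_j$ and $z_j^\star$. Then
$$
o_j=\hat X-X^\star,\qquad \hat z_j/\gamma\in A_i\hat X,\qquad z_j^\star/\gamma\in A_iX^\star,\qquad \xi_j=\ell_j(\hat z_j-z_j^\star),
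$$
so the claim follows from monotonicity.

Since $\Psi_j$ is convex and $\Psi_j(z_j^\star)=0$,
$$
\begin{aligned}
\Psi_j(\hat z_j)&\le(1-\lambda)\Psi_j(z_j)+\langle\xi_j,\hat z_j-(1-\lambda)z_j-\lambda z_j^\star\rangle\\
&\le(1-\lambda)\Psi_j(z_j)+\lambda\langle\xi_j,\hat u-u^\star\rangle.
\end{aligned}
$$
The inclusions for $\hat u$ and $u^\star$ give
$$
\hat u\in(1-\lambda)u+\lambda u^\star-\lambda\Big(\sum_j\xi_j+N_C(\hat u)-N_C(u^\star)\Big).
$$
The same convexity argument, applied to $\frac12\|\cdot-u^\star\|^2$, yields
$$
\tfrac12\|\hat u-u^\star\|^2\le\tfrac{1-\lambda}2\|u-u^\star\|^2-\lambda\sum_j\langle\xi_j,\hat u-u^\star\rangle.
$$
Adding these inequalities proves $V(\hat u,\hat z)^2\le(1-\lambda)V(u,z)^2$. In particular, $\|u-\hat u\|\le2V(u,z)$.

Finally, $\Psi_j$ is nonnegative with an $\ell_j$-Lipschitz gradient. Hence $\|\nabla\Psi_j\|^2\le2\ell_j\Psi_j$, and the descent lemma shows that $\sqrt{2\Psi_j}$ is $\sqrt{\ell_j}$-Lipschitz. Both maps
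$$
u'\mapsto V\big(u',(Z_j^{z_j}(u'))_j\big),\qquad u'\mapsto V\big(u',(Z_j(u'))_j\big)
$$
are therefore Lipschitz with constant $\sqrt{1+\kappa}\le\beta$. The second vanishes at $u^\star$. This proves the remaining assertions. $\blacksquare$

**The proof of Theorem 1 (Core solver).** We prove the accuracy bound at every level $k$ by induction. The top call is admissible because $K^{2r}\ge\kappa_0$. Every output lies in $C$, since it comes from a projection at level zero.

If $k=0$, then $\kappa\le1$. By (6) and Cauchy–Schwarz, $\sum_jB_j$ is firmly nonexpansive. The update in step 1 is thus a $\frac12$-contraction with fixed point $u^\star$, and $2^{-Q}\le\eta$.

Let $k\ge1$. Consider one execution of steps 2–3, starting at $u$ and ending at $u^+$, and condition on its sample. The sampled problem has weight $\kappa$. Its damped problems have weight $\kappa/K^2$, so the induction hypothesis applies to them.

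Apply Lemma 2 to the sampled problem. Each repetition in step 3 multiplies the $L^2$ norm of $V$ by at most
$$
\sqrt{1-\lambda}+2\beta\eta\le1-\lambda/4.
$$
After $4KQ$ repetitions, conditionally on the sample,
$$
\|u^+-\tilde u\|_{L^2}\le e^{-Q}\beta\|u-\tilde u\|\le\eta\|u-\tilde u\|.
$$
Now average over the sample. The function $\varrho$ is $\beta$-Lipschitz, and Lemma 1 gives $\|u-\tilde u\|_{L^2}\le\frac75\varrho(u)$. Since $K\ge2$, we have $\beta\eta\le1/16$, and hence
$$
\|\varrho(u^+)\|_{L^2}\le\big(\tfrac25+\tfrac75\beta\eta\big)\varrho(u)\le\tfrac12\varrho(u).
$$
Because $\|\cdot-u^\star\|\le\varrho\le\beta\|\cdot-u^\star\|$, the $Q$ repetitions give accuracy $2^{-Q}\beta\le\eta$.

It remains to count. There are $(4KQ^2)^{r-k}$ calls at level $k$. Excluding its subcalls, each uses $Q$ sweeps over its blocks, followed by at most one sweep in which its parent updates the centers. A call at level $k<r$ has $16K^{2k+2}$ blocks. Thus
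$$
\text{depth}\le2(Q+1)(4KQ^2)^r,\qquad
\text{work}\le QM+16(Q+1)\,r\,(4Q^2)^rK^{2r+1}.
$$
The result follows from $K^r\le2^r\sqrt{\kappa_0}$, $K\le2\exp(\frac12\sqrt{\ln\kappa_0})$ and $Q=O(\ln\kappa_0)$. $\blacksquare$

### B. Complexity Analysis of N-D-RSM

**The proof of Lemma 3 (Decreasing properties).** The assertions hold initially. Assume them at the start of an iteration. Since $S<1$, the choice of $\tau$ gives
$$
\tau\le\bar\tau\le\rho\sqrt m,\qquad \tau^2/(S+\tau)\le\bar\tau^2.
$$

*Step 2 is well defined.* Let $q=\infty$. Differentiation gives $\|\nabla\varphi\|\le\omega/\rho$ and $\nabla^2\varphi\preceq(\omega/\rho^2)I$. With $\hat A_i=A_i-\nabla\varphi(e_i)$, we have $d_i=I-J_{\gamma_i\hat A_i}$. Hence $\|d_i(x)\|$ is nonincreasing in $\pi_i$, and condition (4) is monotone in $j$.

The map $d_i$ is nonexpansive. With $y=y_i^\star-\nabla\varphi(e_i)$, it sends $x^\star+\gamma_iy$ to $\gamma_iy$. So
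$$
\frac\tau\rho\|d_i(x)\|\le\frac\tau\rho\|x-x^\star\|+\frac{2\rho\|y\|}{\pi_i}\le\sqrt{3m}+\frac{m+1}8\le2m.
$$
Here we used (5), $\rho G\le1$ and $\pi_i\ge16\omega(e_i)\ge16/m$. Thus $j=4m$ satisfies (4).

*Step 4 succeeds.* The weight of $P$ is
$$
\kappa=\frac{\sigma\tau\Pi}{\rho^2}+\frac{\sigma\tau L}{S+\tau}\le\frac{160\bar\tau^2}{\rho^2}+\bar\tau^2L\le\kappa_0.
$$
Let $\hat u$ solve $P$. By Theorem 1 and Markov's inequality, with probability at least $15/16$,
$$
\|u-\hat u\|\le\|x-\hat u\|/(4\beta).
$$
The map $u\mapsto x^+=P_C(x-\sigma F(u))$ is $\kappa$-Lipschitz and fixes $\hat u$. On this event, $\|x^+-u\|\le\frac14\|x-\hat u\|$ and $\|x-u\|\ge\frac34\|x-\hat u\|$. The test therefore passes.

*One-step decrease.* Write $d_i=d_i(u)$ and $Y_i=Y_i(u)$. On the segment from $e_i$ to $e_i+td_i$, we have $\nabla^2\varphi\preceq(\pi_i/\rho^2)I$. For $q=2$ this is immediate. For $q=\infty$ it follows from (4), since $t\le\tau$ and $u\in C$ gives $\tau\|d_i\|/\rho\le\tau\|d_i(x)\|/\rho+\frac12$. Taylor's formula and the definition of $Y_i$ now yield
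$$
\varphi(e_i+td_i)\le\varphi(e_i)+t\langle Y_i,d_i\rangle-\frac{t\tau\pi_i}{2\rho^2}\|d_i\|^2.\tag{7}
$$

Let $\tilde w=(Sw+\tau u)/(S+\tau)$ and $s=t/\tau\le1$. The updated variables satisfy $S^+w^+=(1-s)Sw+s(S+\tau)\tilde w$. By convexity,
$$
\begin{aligned}
S^+g(w^+)-Sg(w)-tg(v)&\le s\big[S(g(\tilde w)-g(w))+\tau(g(\tilde w)-g(v))\big]\\
&\le t\langle\nabla g(\tilde w),u-v\rangle.
\end{aligned}
$$
It follows that
$$
\mathcal G^+(v)-\mathcal G(v)\le t\langle F(u),u-v\rangle-t\sum_i\langle Y_i,d_i\rangle.\tag{8}
$$
Since $tF(u)=x-x^+$, expanding squares and using the test in step 4 gives
$$
\begin{aligned}
t\langle F(u),u-v\rangle+\tfrac12\|x^+-v\|^2-\tfrac12\|x-v\|^2
&=\tfrac12\|x^+-u\|^2-\tfrac12\|x-u\|^2\\
&\le-\tfrac38\|x-u\|^2.
\end{aligned}\tag{9}
$$
Sum (7) over the nodes, add (8) and (9), and telescope over all iterations through the current one. For the updated state,
$$
\mathcal G(v)+\tfrac12\|x-v\|^2+\sum_i\varphi(e_i)+\sum_k\Delta_k\le\tfrac12\|v\|^2.\tag{10}
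$$
This proves the bound on $\mathcal G$.

*Closing the induction.* We have $e_i=Sw-\sum_kt_kX_i^k$. Monotonicity and Assumption 1 give
$$
\mathcal G(x^\star)\ge\sum_kt_k\sum_i\langle y_i^\star,X_i^k-x^\star\rangle+S\langle\nabla g(x^\star),w-x^\star\rangle
=-\sum_i\langle y_i^\star,e_i\rangle\ge-\nu,
$$
where $\nu=|e|_q/\epsilon$. Thus (10) implies $\sum_i\varphi(e_i)\le\frac12+\nu$.

Suppose that $\nu\ge1$. For $q=2$, we have $\sum_i\varphi(e_i)=2\nu^2\ge2\nu$. For $q=\infty$, convexity gives
$$
\sum_i\varphi(e_i)\ge\nu\big(\cosh\ln(6m)-1\big)/m\ge2\nu.
$$
Both contradict the preceding bound. Hence $\nu<1$, and (10) at $v=x^\star$ proves (5). $\blacksquare$

**The proof of Theorem 2 (Rate).** At termination, $S\ge1$ and $w-x_i=e_i/S$. The supremum in Definition 1 equals $\sup_{\|v\|\le1}\mathcal G(v)/S$. Lemma 3 therefore proves correctness.

Call an iteration *full* if $t=\tau$, and *short* otherwise. A full iteration increases $\sqrt S$ by
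$$
\frac{\tau}{\sqrt{S+\tau}+\sqrt S}\ge\frac{\bar\tau}{1+\sqrt2},
$$
because $S$ and $\tau$ are both at most $\max\{\sqrt S,\bar\tau\}^2$. Hence there are at most $4/\bar\tau$ full iterations.

Short iterations occur only for $q=\infty$. We first show that $t=\sigma<\tau$ is impossible. In that case $\Pi>160$. By (5),
$$
\sum_i\omega(e_i)\le2+2\sum_i\varphi(e_i)\le5.
$$
The nodes with $\pi_i>16\omega(e_i)$ therefore have total penalty at least $\Pi-80\ge\Pi/2$.

For each such node, (4) fails at $\pi_i/2$. At that penalty, $\tau\|d_i(x)\|/\rho>\ln16-\frac12>2$. Doubling the penalty halves $\gamma_i$, so it reduces $\|d_i(x)\|$ by at most a factor of two. At the selected penalty, nonexpansiveness and $u\in C$ then give $\tau\|d_i(u)\|/\rho\ge\frac12$. Consequently,
$$
\Delta\ge\frac{t}{2\tau}\cdot\frac\Pi2\cdot\frac14=10,
$$
which contradicts (5).

Every short iteration thus has $\|x^+-x\|=\theta$. The test in step 4 implies $\|u-x\|\ge2\theta/3$, so $\Delta\ge\rho^2/(24\bar\tau^2)$. By (5) and $\bar\tau^3\le\rho^2$, the number of short iterations is at most $36\bar\tau^2/\rho^2\le36/\bar\tau$.

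There are at most $40/\bar\tau$ iterations in total. Each uses $O(\ln m)$ sweeps over all nodes in step 2, and at most $16/15$ attempts at step 4 in conditional expectation. Since $160\le\kappa_0=160\bar\tau^2\bar D^2\le160m$, Theorem 1 gives
$$
\mathbb E[\text{depth}]\le\chi(m)\bar D,\qquad \mathbb E[\text{work}]\le\chi(m)\,m/\bar\tau.
$$
Substitute $\bar\tau$, absorb the factors $\ln(6m)$ into $\chi(m)$, undo the normalization, and apply (2). $\blacksquare$

### C. Lower Complexity Bounds

**The proof of Theorem 3 (Lower bounds).** We adapt the hidden-chain technique of Woodworth and Srebro (2016) and Carmon et al. (2021) to projections with unrestricted query points. Normalize $R=1$.

*Every node must be activated.* In $\mathbb R^m$, let $f_i$ be the indicator of $\{x:x^{(i)}=c_i\}$, where the $c_i$ are independent and uniform on $[0,m^{-1/2}]$. Take $g=0$. A valid $x_i$ has $i$-th coordinate exactly $c_i$. This has probability zero unless node $i$ is activated. Hence
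$$
N\ge m/(2b).\tag{11}
$$

*The chain.* Fix an integer $T\ge1$, and put $h=T^{-1/2}$ and $\alpha=h/(8T)$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal family in $\mathbb R^n$. Write $\xi_j(x)=\langle v_j,x\rangle$ and $\xi_0\equiv h$. For $1\le j\le T$, *link $j$* is the constraint
$$
\xi_{j-1}(x)-\xi_j(x)\le2\alpha.
$$
Assign link $j$ to a nonempty set $O_j$ of nodes whose indices have the parity of $j$. These owners are chosen independently of the $v_j$ and of the method's seed. Each parity class contains at least $m/3$ nodes.

Let $C_i$ consist of the points in the unit ball that satisfy $\xi_T(x)\le h$ and all links owned by node $i$. We use two instances:
$$
\text{(F)}\quad A_i=N_{C_i},\ g_i=0;\qquad\qquad
\text{(S)}\quad A_i=0,\ g_i=\frac{L}{2m}\operatorname{dist}(\cdot,C_i)^2.
$$
The point $(h-\alpha)\sum_jv_j$ is interior to every $C_i$. It solves both instances with zero multipliers. In either instance, one projection onto $C_i$ determines the answer to an activation.

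Suppose that $\xi_T(x)\le h/2$. The link violations $r_j=(\xi_{j-1}(x)-\xi_j(x)-2\alpha)_+$ then sum to at least $h/4$. Links of equal parity have orthogonal normals of length at most $\sqrt2$, so
$$
\operatorname{dist}(x,C_i)^2\ge\tfrac12\sum_{j:\,i\in O_j}r_j^2.
$$
It follows that
$$
\sum_i\operatorname{dist}(x,C_i)^2\ge\frac{\min_j|O_j|}{32T^2},\qquad
\max_i\operatorname{dist}(x,C_i)^2\ge\frac1{32T^3}.\tag{12}
$$

*A simulated run.* Run the method for at most $10N$ rounds against the following oracle, which maintains a level $l$, initially zero.

In a round at level $l$, give an activated node the index $l'=l+1$ if it owns link $l+1$, and $l'=l$ otherwise. Answer its query by projecting onto the intersection of the unit ball with its links $j\le l'$. Increase the level by one if some activated node owns link $l+1$. If the level would reach $T$, abort without answering that round.

Condition on the seed and the owners. An answer $p$ with index $l'$, together with the event that its index is $l'$, is determined by $v_1,\dots,v_{l'}$. Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Since $\|p\|\le1$, the conditional probability that $|\xi_j(p)|>\alpha$ is at most $1/(\alpha^2(n-T))$. In a run that is not aborted, the same bound holds for $\xi_T(\hat w)$, where $\hat w$ is the projection of the output $w$ onto the unit ball.

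There are at most $10Nb$ answers. For sufficiently large $n$, all these inner products are therefore at most $\alpha$ in absolute value, except with probability $1/20$.

On this event, every simulated answer is the true projection. Indeed, by the definition of $l'$ and by parity, the node does not own link $l'+1$. All its omitted constraints involve only vectors $v_j$ with $j>l'$, and $p$ satisfies them.

Suppose now that the abort probability is at most $1/20$. The true run exceeds $10N$ rounds with probability at most $1/10$. Averaging over instances, we obtain a fixed instance with
$$
\mathbb P\big(\xi_T(\hat w)\le\alpha\big)\ge4/5.\tag{13}
$$
Each $C_i$ lies in the unit ball, so $\operatorname{dist}(w,C_i)\ge\operatorname{dist}(\hat w,C_i)$. Thus $w$ satisfies (12) with probability at least $4/5$.

Success on (F) requires $|(w-P_{C_i}w)_i|_q\le\epsilon$, and success on (S) requires $g(w)\le\delta$. Whenever (12) rules these out, the abort probability must exceed $1/20$. We apply this conclusion to three choices of owners.

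*(i) Each $O_j$ is a whole parity class.* Then (12) rules out success on (F) if $96T^2\epsilon^2<1$, and on (S) if $192T^2\delta<L$. The level rises by at most one per round. Hence $N\ge T/10$ for every such $T$.

*(ii) Each link has one independent uniform owner in its parity class.* Until the owner of link $l+1$ is activated, the answers at level $l$ do not depend on its identity. The probability of leaving that level within $m/120$ activations is therefore at most $1/40$.

If $10Nb\le mT/240$, an abort requires at least $T/2$ levels to be left this quickly. By Markov's inequality, this has probability at most $1/20$. Thus $N>mT/(2400b)$ whenever (12) rules out success. This is the case if
$$
32mT^2\epsilon^2<1,\qquad\text{or}\qquad 64mT^2\delta<L,\qquad\text{or}\qquad q=\infty\ \text{ and }\ 32T^3\epsilon^2<1.
$$

Take the largest admissible $T$ for each condition in (i) and (ii). If a condition admits no $T\ge1$, the corresponding term is $O(m/b)$ and is covered by (11). Together these bounds give $N=\Omega(\mathcal N_q(b))$.

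*(iii) The method is oblivious and $q=\infty$.* Fix $n$ as above. In each parity class, choose a node with the fewest expected scheduled activations during the first $10N$ rounds. Give it all links of that parity. The two nodes have at most $60Nb/m$ expected activations in total, so the abort probability is at most $60Nb/(mT)$.

The argument for (12), summed over these two nodes, gives $\max_i\operatorname{dist}(x,C_i)^2\ge1/(64T^2)$ whenever $\xi_T(x)\le h/2$. Hence $N>mT/(1200b)$ whenever $8T\epsilon<1$. With (11), this proves $N=\Omega(m/(b\epsilon))$.

*Optimality in expectation.* On (F), the criterion of Wang, Cai and Chen requires $x_i\in C_i$ almost surely and $\|\mathbb E(x_i-x_m)\|\le\epsilon$ for all $i$. Take $w=x_m$. Then $\hat w=w$ and $\xi_T(w)\le h$ almost surely. By (13),
$$
\xi_T(\mathbb Ew)\le\alpha+h/5\le h/2.
$$
So the distance bounds above apply to $\mathbb Ew$. On the other hand, $\mathbb Ex_i\in C_i$ gives $\operatorname{dist}(\mathbb Ew,C_i)\le\epsilon$ for every $i$. All the contradictions derived on (F) therefore persist, as does (11). $\blacksquare$
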